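# Perimeter-defense Game on Convex Domes between Aerial Defenders and a Ground or Aerial Intruder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a perimeter-defense game in which defenders move on a dome and one intruder, no faster than any defender, tries to reach the dome at an unguarded point. Lee, Shishika and Kumar obtained the barrier for a hemisphere, one defender and a ground intruder by comparing arrival times. We characterize when this comparison is exact, among smooth strictly convex domes in $\mathbb R^n$, $n\ge3$, that satisfy a reflection condition excluding overhangs. Suppose that shortest paths on the dome are unique, except possibly between points of the rim. Then the comparison gives the winning regions and the value for any number of defenders with different speeds and capture radii, against an intruder in any convex airspace. This includes the air vs. air game on the hemisphere. On every other dome of the class, the comparison predicts the wrong winner at some state, even for one defender and a ground intruder. For a half-ellipsoid, it is exact if and only if the height is at most every horizontal semi-axis.

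## I. Introduction

Pursuit-evasion games model many tasks in surveillance and robotics; see [1] for a survey. In the target-guarding problem of Isaacs [2], an intruder tries to reach a set that defenders protect.

For a convex target and fast defenders that move freely in Euclidean space, the problem is well understood. Yan et al. [3] use convex dominance regions to show that three defenders suffice in three dimensions. Fu and Liu [4] justify the geometric solution through the Hamilton–Jacobi–Isaacs equation. Ivanov and Koshkin [5] prove that a sampled version of Isaacs' strategy is optimal for positive capture radii, and Zhao and Ji [6] derive the bounds on team size from Helly's theorem.

In a perimeter-defense game, the defenders are confined to the boundary of the target. Shishika and Kumar solve the planar game for one and two defenders, on a circle [7] and on any convex curve [8]. Otte and Groß [9] consider slow defenders on a closed curve.

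The work closest to ours is by Lee, Shishika and Kumar [10]. They place one defender on a hemisphere and keep the intruder on the ground. Their barrier is the zero set of the largest difference between the two arrival times, and they leave the aerial intruder as future work. Later studies use this one vs. one solution for implementation [11] and for learning team assignments [12]. Wang et al. [13] allow an aerial intruder, but their defender flies in straight lines inside the hemisphere.

This paper keeps the defenders on the surface and frees the shape of the dome, the airspace and the size of the team. Two obstacles arise. Distances on the surface have no closed form, so the Euclidean convexity arguments of [3]–[6] do not apply directly. In addition, a defender may have several shortest paths to a point, and the intruder can exploit its choice.

For the domes defined in Section II and an intruder no faster than any defender, the contributions are

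(i) the value, the winning regions and optimal strategies for any team and any convex airspace, when shortest paths with an endpoint above the ground are unique (Theorems 1 and 2);

(ii) a proof that the arrival-time barrier fails whenever this uniqueness fails (Theorem 3); and

(iii) an explicit solution of the one vs. one air vs. air game on the hemisphere, and the exact height threshold for half-ellipsoids (Corollaries 1 and 2).

The game is defined in Section II. We construct strategies in Section III and prove their optimality in Section IV. Examples follow in Section V and closing remarks in Section VI.

## II. Problem Formulation

Let $n\ge3$, and let $z(P)$ denote the last coordinate of $P\in\mathbb R^n$. The *ground* is $\{z=0\}$. Let $K$ be a compact strictly convex body with $C^\infty$ boundary $\Sigma$ and outer unit normal $N$. We assume that the ground meets $\operatorname{int}K$, and that $K$ contains the mirror image of $K\cap\{z\ge0\}$ in the ground. The *dome* and its *rim* are
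$$M=\Sigma\cap\{z\ge0\},\qquad \partial M=\Sigma\cap\{z=0\}.$$
The reflection condition holds if $K$ is symmetric about the ground, and also for spherical caps smaller than a hemisphere.

Let $d$ be the intrinsic distance of $\Sigma$. The reflection condition has two consequences.

**(F1)** *Any two points of $M$ are joined inside $M$ by a minimizing geodesic of $\Sigma$.* Indeed, project a path of $\Sigma$ to the nearest points of the intersection of $K$ with its mirror image, and then replace $z$ by $|z|$. Both maps are 1-Lipschitz and fix $M$, and the new path lies in $M$. From now on, a shortest path on the dome means one that lies in $M$.

**(F2)** *A geodesic in $M$ that starts above the ground can meet the rim only at its endpoint.* Indeed, the mirror image of each point of $M$ lies in $K$, so $z(N)\ge0$ on $M$. The acceleration of a geodesic is a nonpositive multiple of $N$. Hence $z$ is concave along it.

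**Definition 1.** The dome is *simple* if any two distinct points of $M$, not both on the rim, are joined by exactly one shortest path.

The hemisphere is simple, since its antipodal pairs lie on the rim.

The intruder $A$ moves with speed at most $\nu>0$ in a closed convex *airspace* $X\subset\{z\ge0\}$ that meets $\operatorname{int}K$. It starts outside $K$. A *ground intruder* has $X=\{z=0\}$ and an *aerial intruder* has $X=\{z\ge0\}$. A slab describes an altitude limit.

The defenders $\mathbf D=(D_1,\dots,D_m)$ move on $M$. Defender $i$ has maximum speed $v_i\ge\nu$ and capture radius $\rho_i\ge0$. Any Lipschitz path that obeys the speed bound is admissible. The time that the team needs to cover a point $B\in M$ is
$$\tau_D(\mathbf D,B)=\min_i\frac{d(D_i,B)-\rho_i}{v_i}.$$

The terminal time $t_f$ is the first time at which $A\in K$. The intruder maximizes, and the team minimizes,
$$J=\max\{0,\ \tau_D(\mathbf D(t_f),A(t_f))\},$$
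with $J=0$ if the intruder never arrives. In the *game of kind*, the intruder wins if $J>0$ and the team wins if $J=0$.

A team strategy $\Omega$ assigns defender paths to each intruder path $\Gamma$ without anticipation: intruder paths that agree on $[0,t]$ receive responses that agree on $[0,t]$.

The game of [10] has a unit hemisphere in $\mathbb R^3$, a ground intruder, $m=1$, $v_1=1$ and $\rho_1=0$. It also stops when the defender reaches the rim point nearest to the intruder. This does not change the winner, because the defender can follow that point afterwards.

## III. Candidate Strategies

We first define the arrival-time comparison and study the travel times of both sides. We then characterize the point at which the players should aim.

### A. Objective function

For $A\in X\setminus K$, the set of visible *breaching points* is
$$T(A)=\{B\in X\cap\Sigma:\ \langle A-B,N(B)\rangle\ge0\}.$$
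It is compact and nonempty. By strict convexity, it consists of the points $B\in X\cap\Sigma$ with $[A,B]\cap K=\{B\}$. Let $T^\circ(A)$ be the subset on which the inequality is strict. Extending the payoff of [10], set
$$p(\mathbf D,A,B)=\tau_D(\mathbf D,B)-\frac{|A-B|}{\nu},\qquad p^*(\mathbf D,A)=\max_{B\in T(A)}p(\mathbf D,A,B).\tag{1}$$
A maximizer is an *optimal breaching point*. For $A\in X\cap\Sigma$, put $p^*(\mathbf D,A)=\tau_D(\mathbf D,A)$.

We describe breaching points by the intruder's line of sight. Choose a hyperplane that strictly separates $A$ from $K$, and let $\operatorname{pr}$ be the central projection from $A$ onto it. For $y\in\operatorname{pr}(\operatorname{int}K)$, let $b(y)$ be the first point of $K$ on the ray from $A$ through $y$. This ray crosses $\Sigma$ transversally, so $b$ is a smooth embedding. Since $X$ is convex,
$$T^\circ(A)=b(Q),\qquad Q=\operatorname{pr}(\operatorname{int}K)\cap\operatorname{pr}(X\cap K).$$
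The set $Q$ is convex, and its dimension is at most $\dim X-1$.

A *sight arc* is the image under $b$ of a segment in $Q$, parametrized by arc length. It lies in a two-dimensional plane through $A$. Any two distinct points of $T^\circ(A)$ are joined by a sight arc.

**Lemma 1.** *The set $T^\circ(A)$ is dense in $T(A)$. If $\nu<v_i$ for all $i$, then every optimal breaching point lies in $T^\circ(A)$.*

*Proof.* Let $B\in T(A)\setminus T^\circ(A)$ and $O\in X\cap\operatorname{int}K$. The line $AB$ is tangent at $B$ to the section of $K$ by the plane $ABO$. The rays from $A$ through $(B,O]$ enter $K$ along a smooth arc in $T^\circ(A)$ that tends to $B$. This proves density.

The arc lies in the triangle $ABO$, so it leaves $B$ in the direction of $A$. Along it, the intruder's time initially decreases at rate $1/\nu$, while $\tau_D$ decreases at rate at most $1/\min_i v_i$. Hence $B$ is not optimal if $\nu<\min_i v_i$. ∎

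### B. Candidate strategy

The candidate strategy of the intruder is a straight run to an optimal breaching point. The next lemma bounds what any other motion can gain against stationary defenders.

**Lemma 2 (Detours).** *If the intruder can move from $A\in X\setminus K$ to $A'$ in time $s$, then $p^*(\mathbf D,A')\le p^*(\mathbf D,A)+s$ for every $\mathbf D$.*

*Proof.* Let $B$ be optimal for $(\mathbf D,A')$, with $B=A'$ if $A'\in\Sigma$. Take a path of least length from $A$ to $B$ in the closed set $X\setminus\operatorname{int}K$. Its length $\Lambda$ is at most $\nu s+|A'-B|$.

Since $X$ is convex, this path is straight until it first meets $K$, at some $B_0\in T(A)$. The nearest-point projection onto $K$ maps the remainder into $\Sigma$ without increasing its length. Thus $\Lambda\ge|A-B_0|+d(B_0,B)$. Since $v_i\ge\nu$,
$$p^*(\mathbf D,A')-s\le\tau_D(\mathbf D,B)-\frac\Lambda\nu\le\tau_D(\mathbf D,B_0)-\frac{|A-B_0|}\nu\le p^*(\mathbf D,A).\qquad∎$$

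The defenders will follow shortest paths to the breaching point, but they must choose these paths correctly. Let $U(D,B)$ be the set of unit velocities with which shortest paths from $D$ arrive at $B$, and let $U(B,B)=\{0\}$. Limits of shortest paths are shortest paths. Hence $U(D,\cdot)$ has compact values, and its graph is closed away from $D$.

The hypersurface $\Sigma$ is complete and has nonnegative sectional curvature. Toponogov's hinge theorem [15] therefore gives
$$d(D,\exp_B\xi)^2\le|Lu+\xi|^2\tag{2}$$
for $L=d(D,B)$, every $u\in U(D,B)$ and every $\xi\in T_B\Sigma$.

**Lemma 3 (Choice of path).** *Let $D\ne B$ be points of $M$.*

*(a) If a smooth curve $\sigma$ in $M$ leaves $B$ with velocity $e$, then the right derivative of $d(D,\sigma(s))$ at $0$ is $\min_{u\in U(D,B)}\langle u,e\rangle$.*

*(b) Let $M$ be simple, $B\in\partial M$ and $q\in\operatorname{conv}U(D,B)$. Then some $u\in U(D,B)$ satisfies $\langle u,e\rangle\le\langle q,e\rangle$ for all $e\in T_B\Sigma$ with $z(e)\ge0$.*

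*Proof.* (a) Put $L_s=d(D,\sigma(s))$. The upper bound follows from (2). For the lower bound, pick $u_s\in U(D,\sigma(s))$ and apply (2) at $\sigma(s)$:
$$L_0^2\le L_s^2-2sL_s\langle u_s,e\rangle+o(s).$$
All limit points of $u_s$ as $s\to0$ lie in $U(D,B)$, which gives the claim.

(b) We use a perturbation argument of the kind used for singularities of semiconcave functions [16]. Let $L=d(D,B)$. Taking square roots in (2), averaging over $u$ and using compactness of $M$, we find $C$ such that
$$d(D,P)\le L+\langle q,P-B\rangle+C|P-B|^2\qquad(P\in M).$$
The function
$$\Phi(P)=d(D,P)-\langle q,P-B\rangle-(C+1)|P-B|^2$$
thus satisfies $\Phi(P)\le L-|P-B|^2$ and $\Phi(B)=L$.

For $\varepsilon>0$, let $P_\varepsilon$ maximize $\Phi+\varepsilon\log z$ on $M\setminus\partial M$. Comparison with any fixed $P$ above the ground gives $\limsup_{\varepsilon\to0}|P_\varepsilon-B|^2\le L-\Phi(P)$. Taking $P$ close to $B$ shows that $P_\varepsilon\to B$.

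Since $M$ is simple, $U(D,P_\varepsilon)$ consists of one vector $u_\varepsilon$. By (a), for small $\varepsilon$,
$$\langle u_\varepsilon-q-2(C+1)(P_\varepsilon-B),e\rangle=-\mu_\varepsilon z(e)\qquad(e\in T_{P_\varepsilon}\Sigma),$$
where $\mu_\varepsilon=\varepsilon/z(P_\varepsilon)>0$. The space $T_B\Sigma$ is not horizontal, so $\mu_\varepsilon$ stays bounded. Along a subsequence we obtain $u\in U(D,B)$ and $\mu\ge0$ with $\langle u-q,e\rangle=-\mu z(e)$ on $T_B\Sigma$. ∎

### C. Optimal breaching point

In Euclidean space, dominance regions are convex because a difference of squared distances is concave (see, e.g., [6]). The next lemma replaces this fact on a dome. Its point is that, at a critical point, the bending of a sight arc adds at least as much to the intruder's term as to the defender's.

**Lemma 4 (Unimodality).** *Let $D\in M$, $\kappa>1$ and $a\ge0$. Along a sight arc $\sigma:[0,\ell]\to T^\circ(A)$, define*
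$$L=d(D,\sigma),\quad x=|\sigma-A|,\quad w=\frac{\sigma-A}{x},\quad R=\kappa x+a,\quad G=L^2-R^2.$$

*(a) $G$ has no local minimum in $(0,\ell)$ at which $G\le0$.*

*(b) If $G(0)\le\min\{0,G(\ell)\}$, then at $s=0$ we have $L\langle u,\sigma'\rangle>\kappa R\langle w,\sigma'\rangle$ for every $u\in U(D,\sigma(0))$.*

*Proof.* Fix $s$ with $G(s)\le0$ and any $u\in U(D,\sigma(s))$. Write $e=\sigma'(s)$ and $k=|\sigma''(s)|$.

The arc lies on the boundary of a plane section of $K$. The vector $\sigma''$ is a nonnegative multiple of the inward normal of this section. The vector $w$ lies in the same plane and points into the section. Therefore
$$x'=\langle w,e\rangle,\qquad x''=\frac{1-x'^2}{x}+k\sqrt{1-x'^2}.\tag{3}$$

We have $\sigma(s+t)=\exp_{\sigma(s)}\xi(t)$ with $\xi(t)=te+\tfrac12t^2(\sigma'')^\top+O(|t|^3)$, where $\top$ denotes the part tangent to $\Sigma$. Inequality (2) gives
$$G(s+t)\le G(s)+2g_1t+g_2t^2+O(|t|^3),\tag{4}$$
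where
$$g_1=L\langle u,e\rangle-\kappa Rx',\qquad g_2=1+L\langle u,\sigma''\rangle-\kappa^2x'^2-\kappa Rx''.$$

Suppose that $g_1=0$. Since $\sigma''\perp e$, $|u|\le1$ and $L\le R\le\kappa R$,
$$L\langle u,\sigma''\rangle\le k\sqrt{L^2-\kappa^2R^2x'^2}\le k\kappa R\sqrt{1-x'^2}.$$
By (3) and $R\ge\kappa x$,
$$\kappa^2x'^2+\kappa Rx''\ge\kappa^2+k\kappa R\sqrt{1-x'^2}.$$
Hence $g_1=0$ implies $g_2\le1-\kappa^2<0$.

By (4), $G$ falls below $G(s)$ immediately to the right of $s$ if $g_1\le0$, and immediately to the left if $g_1\ge0$. This proves (a).

If the inequality in (b) fails for some $u$, then $g_1\le0$ at $s=0$. So $G$ takes a value below $G(0)\le\min\{0,G(\ell)\}$. Its minimum is then interior and negative, contrary to (a). ∎

For $B=b(y)\in T^\circ(A)$, let $\mathcal T$ be the image under $db_y$ of the cone generated by $Q-y$. This convex cone consists of the nonnegative multiples of the initial velocities of sight arcs from $B$. Call defender $i$ *active* at $B$ if it attains the minimum in $\tau_D(\mathbf D,B)$.

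**Definition 2.** Let $B\in T^\circ(A)$ and $w=(B-A)/|B-A|$. The point $B$ is *balanced* if there are vectors $u_i\in U(D_i,B)$ and weights $\lambda_i\ge0$ with sum $1$, indexed by the active defenders, such that
$$\Big\langle\sum_i\lambda_i\frac{u_i}{v_i}-\frac w\nu,\ e\Big\rangle\le0\qquad\text{for all }e\in\mathcal T.\tag{5}$$

**Theorem 1.** *Suppose that $\nu<v_i$ for all $i$.*

*(a) On any dome, a balanced point $B$ with $p(\mathbf D,A,B)\ge0$ is the unique optimal breaching point.*

*(b) On a simple dome, if $p^*(\mathbf D,A)\ge0$, then the optimal breaching point is balanced and unique.*

*Proof.* (a) Let $c=p(\mathbf D,A,B)$, and suppose that some $B'\ne B$ is optimal. By Lemma 1, there is a sight arc from $B$ to $B'$. Let $e$ be its initial velocity.

For each active $i$, apply Lemma 4(b) with $D=D_i$, $\kappa=v_i/\nu$ and $a=\rho_i+v_ic$. Here $G(0)=0\le G(\ell)$, and $L=R>0$ at $B$. Thus $\langle u_i/v_i-w/\nu,e\rangle>0$. Averaging with the weights $\lambda_i$ contradicts (5).

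(b) Let $B$ be optimal. Then $B\in T^\circ(A)$, and $B\ne D_i$ for all $i$ because $p^*\ge0$. Let $Z$ be the convex hull of the vectors $u/v_i-w/\nu$ with $i$ active and $u\in U(D_i,B)$. It is compact.

Suppose that $Z$ misses the polar cone of $\mathcal T$. Strict separation gives $e\in\overline{\mathcal T}$ with $\langle\zeta,e\rangle>0$ for all $\zeta\in Z$, and by compactness we may take $e\in\mathcal T$. By Lemma 3(a), $p$ initially increases along the corresponding sight arc. This contradicts optimality.

Hence (5) holds with vectors $q_i\in\operatorname{conv}U(D_i,B)$ in place of $u_i$. If $B$ is above the ground, each $U(D_i,B)$ is a singleton, so $B$ is balanced. If $B$ is on the rim, then $z(e)\ge0$ on $\mathcal T$, and Lemma 3(b) replaces each $q_i$ by some $u_i\in U(D_i,B)$. Uniqueness follows from (a). ∎

**Remark 1.** In the game of [10], let $\phi_D$ be the defender's elevation, $\theta$ the breaching angle and $\beta$ the approach angle. The cone $\mathcal T$ is the tangent line of the rim. For $B\ne\pm D$, condition (5) reads
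$$\cos\beta=\nu\,\frac{\cos\phi_D\sin\theta}{\sqrt{1-\cos^2\phi_D\cos^2\theta}},$$
which is the stationarity condition of [10, Theorem 1].

## IV. Optimality Proof

We state the solution on simple domes and prove it. We then show that the arrival-time comparison fails on all other domes.

### A. Winning region

For a nonempty set $I$ of defenders, let $p_I^*$ denote (1) computed for that subteam.

**Theorem 2.** *Let the dome be simple, let $X$ be any airspace, and let $v_i\ge\nu$ and $\rho_i\ge0$ for all $i$. Write $p^*$ for the value of (1) at the initial state.*

*(a) Let $\Gamma^*$ be a full-speed straight run to an optimal breaching point. There is a team strategy $\Omega^*$ such that, for all $\Omega$ and $\Gamma$,*
$$J(\Omega^*,\Gamma)\le J(\Omega^*,\Gamma^*)=\max\{p^*,0\}\le J(\Omega,\Gamma^*).\tag{6}$$
*In particular, the intruder-winning region is $\{p^*>0\}$ and the defender-winning region is $\{p^*\le0\}$.*

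*(b) For each $\delta>0$, the team can guarantee $J\le\max\{p^*,\delta\}$ by observing positions only at the times $0,\delta,2\delta,\dots$*

*(c) There is a subteam $I$ with $|I|\le\dim X$ and $\max\{p_I^*,0\}=\max\{p^*,0\}$.*

### B. Proof of optimality

We separate the motions of the two sides. Lemma 2 bounds the intruder's gain while the team stands still. The next lemma shows that the team recovers the same amount while the intruder stands still, as long as $p^*$ is positive.

**Lemma 5 (Unit descent).** *Let the dome be simple and $c=p^*(\mathbf D,A)>0$. There are an optimal breaching point $B$ and unit-speed shortest paths $\gamma_i$ from $D_i$ to $B$ such that the positions $D_i^s=\gamma_i(v_is)$ satisfy*
$$p^*(\mathbf D^s,A)=c-s\qquad(0\le s\le c).$$

*Proof.* First let $\nu<\min_i v_i$. By Theorem 1(b), the optimal point $B$ is balanced. Give each active defender the shortest path that arrives with the velocity $u_i$ in (5). Give each other defender any shortest path to $B$. Path $i$ is longer than $v_ic$, so $\mathbf D^s$ is defined.

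Every term of $\tau_D(\cdot,B)$ decreases by exactly $s$. Thus the active set is unchanged, and $p(\mathbf D^s,A,B)=c-s\ge0$. Moreover $u_i\in U(D_i^s,B)$, so $B$ is still balanced. By Theorem 1(a), it is still optimal.

Now let $\nu=\min_i v_i$, and apply the first case to speeds $\nu_j\uparrow\nu$. The set $T(A)$ does not depend on the speed, and the functions $p$ converge uniformly in $(\mathbf D,B)$. Along a subsequence, the breaching points and the paths converge. The identity passes to the limit for $s<c$, and extends to $s=c$ by continuity. ∎

Define the strategy $\Omega_\delta$ as follows. At each time $t_j=j\delta<t_f$, the team computes $c_j=p^*(\mathbf D(t_j),A(t_j))$. If $c_j>0$, the defenders follow the paths of Lemma 5 at full speed for the time $\min\{c_j,\delta\}$. At all other times they wait. Sampled aiming of this kind goes back to Krasovskii and Subbotin [14], and a Euclidean counterpart is analyzed in [5].

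*Proof of Theorem 2.* We begin with (b). Let $t_j<t_f$, and let $t=t_j+s\le t_f$ with $0\le s\le\delta$. Under $\Omega_\delta$, Lemma 5 gives
$$p^*(\mathbf D(t),A(t_j))\le\max\{c_j-s,0\}.$$
For any motion of the intruder, Lemma 2 then gives
$$p^*(\mathbf D(t),A(t))\le\max\{c_j-s,0\}+s\le\max\{c_j,\delta\}.$$
By induction, the left side never exceeds $\max\{c_0,\delta\}$. If $t_f$ is finite, taking $t=t_f$ proves (b). Otherwise $J=0$.

(a) Under $\Gamma^*$, the game ends at the optimal point $B$ at time $|A-B|/\nu$. The team can decrease $\tau_D(\cdot,B)$ at rate at most $1$. Hence $J(\Omega,\Gamma^*)\ge\max\{p^*,0\}$ for every $\Omega$.

For the other bound, view a strategy as a point in the product of copies of $M$ indexed by the triples $(\Gamma,i,t)$. This product is compact by Tychonoff's theorem. The initial conditions, the speed bounds and nonanticipation are closed conditions. For fixed $\Gamma$, the payoff is continuous in $\Omega$, because $t_f$ depends only on $\Gamma$.

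The strategies that guarantee $J\le\max\{p^*,\delta\}$ therefore form a compact set, which is nonempty by (b). These sets decrease as $\delta\downarrow0$. Any $\Omega^*$ in their intersection satisfies (6).

(c) Let $c^*$ be the minimum of $p_I^*$ over $1\le|I|\le\dim X$. Then $p^*\le c^*$, so it suffices to prove $p^*\ge c^*$ when $c^*>0$. First let $\nu<\min_i v_i$. Define
$$Q_i=\Big\{y\in Q:\ d(D_i,b(y))\ge\frac{v_i}\nu|A-b(y)|+\rho_i+v_ic^*\Big\}.$$
Each $Q_i$ is convex by Lemma 4(a). By Lemma 1 and the definition of $c^*$, any $\dim X$ or fewer of these sets have a common point. Since $\dim Q\le\dim X-1$, Helly's theorem gives a point common to all of them, as in the Euclidean argument of [6]. Thus $p^*\ge c^*$. The case $\nu=\min_i v_i$ follows by continuity in $\nu$. ∎

**Remark 2.** If $p^*>0$, then $\Omega_\delta$ is exactly optimal for $\delta\le p^*$. If $p^*\le0$, it concedes at most $\delta$, however long the game lasts. In that case the exact strategy $\Omega^*$ is obtained by compactness and is not explicit.

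### C. Necessity of unique shortest paths

For $B\in\partial M$, let $E_B=\{e\in T_B\Sigma:z(e)=0\}$ be the tangent space of the rim. Let $\bar U(D,B)$ be the orthogonal projection of $U(D,B)$ onto $E_B$. We first show that a failure of simplicity anywhere on the dome can be detected on the rim.

**Lemma 6.** *Suppose that $\bar U(D,B)$ is convex for every $D$ above the ground and every $B\in\partial M$. Then the dome is simple.*

*Proof.* Fix $D$ above the ground. Let $S$ be the set of initial unit velocities of shortest paths from $D$ to points of the rim. By (F2), the initial velocity determines the endpoint. This defines a surjection $f:S\to\partial M$. Its graph is compact, so $S$ is compact and $f$ is continuous.

The geodesic flow identifies $f^{-1}(B)$ with $U(D,B)$. The latter set lies in the half-sphere $\{u\in T_B\Sigma:|u|=1,\ z(u)\le0\}$, which projects injectively to $E_B$. Thus every fiber of $f$ is homeomorphic to a nonempty compact convex set.

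The Vietoris–Begle theorem [17] states that a continuous surjection between compact metric spaces induces isomorphisms in Čech cohomology if all its fibers have the Čech cohomology of a point. The rim is an $(n-2)$-sphere, so $\check H^{n-2}(S)\ne0$. By Alexander duality, this group vanishes for every proper compact subset of an $(n-2)$-sphere. Hence $S$ is the whole unit sphere of $T_D\Sigma$. In other words, every geodesic that starts above the ground reaches the rim and is minimizing up to that point.

Now let $\gamma$ be a shortest path that starts above the ground. Extend it slightly backwards. By (F2) and the preceding paragraph, the extension is minimizing. A geodesic with a minimizing extension is the only shortest path between its endpoints, since a second one would produce a minimizing path with a corner. ∎

**Theorem 3.** *Suppose that the dome is not simple. Consider a ground intruder and one defender with $v_1=1$ and $\rho_1=0$. For every $\nu\in(0,1]$, there is an initial state with $p^*<0$ from which the intruder wins against every defender strategy. It needs at most one turn.*

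*Proof.* By Lemma 6, there are $D$ above the ground, $B\in\partial M$ and
$$q\in\operatorname{conv}\bar U(D,B)\setminus\bar U(D,B).$$
Unit vectors are extreme points of the unit ball, so $|q|<1$. Let $L=d(D,B)$, and let $h$ be the horizontal inward unit normal of the rim at $B$. For $R\ge L$, put
$$w_R=\frac{\nu L}{R}\,q+\sqrt{1-\frac{\nu^2L^2|q|^2}{R^2}}\;h,\qquad A_R=B-\nu Rw_R,\qquad A'=B-\frac{\nu L}2w_L.$$
The points $A_R$ and $A'$ lie on the ground, strictly outside the tangent hyperplane of $K$ at $B$. So does the segment between them.

*The start $A_R$ has negative payoff for $R>L$.* First let $\nu<1$. A sight arc from $B$, as seen from $A_R$, has initial velocity $e\in E_B$, and
$$\frac R\nu\langle w_R,e\rangle=L\langle q,e\rangle\ge L\min_{u\in U(D,B)}\langle u,e\rangle.$$
So the conclusion of Lemma 4(b), with $\kappa=1/\nu$ and $a=0$, fails. Since $G(0)=L^2-R^2\le0$, we must have $G(\ell)<G(0)$. Hence
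$$d(D,B')^2-\frac{|A_R-B'|^2}{\nu^2}\le L^2-R^2\qquad(B'\in T^\circ(A_R)).\tag{7}$$
The point $A_R$ is continuous in $\nu$, and strict visibility is an open condition. Thus (7) also holds for $\nu=1$. By Lemma 1 it extends to $T(A_R)$. Therefore $p^*(D,A_R)<0$ for $R>L$.

*The payoff at $A'$ is positive.* Let $D'\in M$ satisfy $d(D,D')\le L/2$. Then
$$p(D',A',B)=d(D',B)-L/2\ge0.$$
If equality holds, $D'$ is the midpoint of a shortest path from $D$ to $B$. Then $U(D',B)=\{u\}$ for some $u\in U(D,B)$. By Lemma 3(a), the gradient of $p(D',A',\cdot)$ along the rim at $B$ is $\bar u-q$, where $\bar u$ is the projection of $u$. This is nonzero by the choice of $q$, and nearby rim points are visible from $A'$. So $p^*(D',A')>0$ in every case.

By continuity and compactness, there is $\varepsilon>0$ such that $p^*(D',A')\ge\varepsilon$ whenever $d(D,D')\le L/2+\varepsilon$.

Choose $R>L$ so close to $L$ that $|A_R-A'|/\nu\le L/2+\varepsilon$. The intruder runs from $A_R$ to $A'$, observes the defender, and then runs to an optimal breaching point of the new state. This guarantees $J\ge\varepsilon$. ∎

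## V. Examples

### A. Air vs. air on the hemisphere

Consider the unit hemisphere in $\mathbb R^3$, an aerial intruder with $\nu\le1$, and one defender with $v_1=1$ and $\rho_1=0$. Let $r=|A|>1$, $\hat A=A/r$ and $\chi=d(D,\hat A)$. Let $\phi_A$ and $\phi_D$ be the elevations, and let $\psi$ be the intruder's azimuth relative to the defender. Put
$$\omega^*=\cos^{-1}\frac\nu r-\cos^{-1}\nu,\qquad W(r)=\omega^*-\frac{\sqrt{r^2-\nu^2}-\sqrt{1-\nu^2}}\nu.$$

**Corollary 1.** *The value of this game is $\max\{p^*,0\}$. If some $B^\circ\in M$ satisfies $d(\hat A,B^\circ)=\omega^*$ and $d(D,B^\circ)=\chi+\omega^*$, then $B^\circ$ is optimal and $p^*=\chi+W(r)$. Otherwise every optimal breaching point is on the rim, and*
$$p^*=\max_\theta\Big[\cos^{-1}(\cos\phi_D\cos\theta)-\frac1\nu\sqrt{r^2+1-2r\cos\phi_A\cos(\theta-\psi)}\Big],$$
*where $\theta$ ranges over the angles with $r\cos\phi_A\cos(\theta-\psi)\ge1$.*

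*Proof.* The first claim is Theorem 2. A point at angle $\omega$ from $\hat A$ is visible when $\omega\le\cos^{-1}(1/r)$. Its distance from $A$ is $x(\omega)=\sqrt{r^2+1-2r\cos\omega}$. On this range $x'$ increases strictly from $0$ to $1$, and $x'(\omega^*)=\nu$. So $\omega-x(\omega)/\nu$ is strictly concave, with maximum $W(r)$ at $\omega^*$. The triangle inequality gives $p\le\chi+W(r)$, with equality at $B^\circ$ if it exists.

Suppose that an optimal point $B$ is above the ground. It locally, and hence globally, maximizes the distance from $D$ on its circle about $\hat A$. It therefore lies on a geodesic ray from $\hat A$ along which that distance is $\min\{\chi+\omega,\ 2\pi-\chi-\omega\}$.

If $\chi+\omega=\pi$ at $B$, then $B=-D$, which is not above the ground. If $\chi+\omega>\pi$, then decreasing $\omega$ increases $p$. Hence $\chi+\omega<\pi$, and concavity forces $\omega=\omega^*$. So $B$ is a point $B^\circ$. ∎

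**Remark 3 (Team size).** The bound in Theorem 2(c) is attained on the hemisphere. Let $\nu<1$ and $0<L<\pi/2$. Space three unit-speed defenders with zero capture radius equally at distance $L$ from the top $B$, and let $A=(1+\nu L)B$. Equal weights balance $B$, so $p^*=0$ and the team wins. Against any two of them, shifting $B$ towards the missing defender makes $p$ positive. For a ground intruder, the same construction with $B$ on the rim and one defender on each side of it shows that two can be needed.

**Remark 4 (Negative payoffs).** Lemma 11 of [10] asserts that the defender can keep $p^*$ from increasing at every state with $\phi_D>0$. This can fail when $p^*<0$, which is why our statements use its positive part.

Take a ground intruder with $\nu<1$, $\psi=0$ and a small $\phi_D=\phi>0$. The optimal breaching angles are close to $\pm\omega^*$, so $p^*=W(r)+O(\phi^2)$. Let the intruder run radially for the time $\phi/2$, during which the defender cannot reach the ground. At the new position, the two rim points at angle $\omega^*$ from $\hat A$ are $2\omega^*$ apart. So one of them is at distance at least $\omega^*$ from the defender, and the new payoff is at least $W(r-\nu\phi/2)$. Since $W'(r)=-\sqrt{r^2-\nu^2}/(\nu r)<0$, the payoff has increased for small $\phi$. The barrier of [10] is unaffected, as Theorem 2 confirms.

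### B. Half-ellipsoids

Cut loci of ellipsoids are studied in detail by Itoh and Kiyohara [18]. The property needed here has a short direct proof.

**Corollary 2.** *The dome $\{\sum_jx_j^2/a_j^2=1,\ x_n\ge0\}$ is simple if and only if $a_n\le a_j$ for all $j<n$. Theorem 2 applies in that case, and Theorem 3 applies otherwise.*

*Proof.* Suppose that $a_n$ is a smallest semi-axis, and let $H=\operatorname{diag}(a_j^{-2})$. A unit-speed geodesic satisfies $\gamma''=-\mu H\gamma$, where $\mu=\langle H\gamma',\gamma'\rangle/|H\gamma|^2$ is bounded below by a positive constant. Its height satisfies $z''=-\mu z/a_n^2$. Hence a geodesic from a point $P$ above the ground reaches the rim in bounded time and crosses it transversally.

By the Gauss equation, the sectional curvature of any plane containing $\gamma'$ is at most $\mu/a_n^2$. Suppose that a normal Jacobi field $F$ vanishes at $P$ and again no later than the rim. Write $F=zY$. The field $Y$ is smooth, because the zero of $z$ is simple. Between the two zeros of $F$, the index form gives
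$$0\ge\int\Big(|F'|^2-\frac{\mu}{a_n^2}|F|^2\Big)=\int\Big(z^2|Y'|^2+(zz'|Y|^2)'\Big)=\int z^2|Y'|^2.$$
Since $Y(0)=0$, we get $F=0$.

Consider the compact star-shaped set of vectors $\xi$ with $\exp_P(t\xi)\in M$ for $0\le t\le1$. We have shown that $\exp_P$ is a local diffeomorphism from this set to $M$, taking interior to interior and boundary to rim. It is therefore a covering of the disk $M$, and so a bijection. Thus the dome is simple.

Conversely, suppose that $a_n>a_1=\min_{j<n}a_j$. Let $D$ and $B=-D$ be the ends of the second axis. The map
$$x\mapsto\Big(a_1\big(\textstyle\sum_{j\ne2}x_j^2/a_j^2\big)^{1/2},\ x_2,\ 0,\dots,0\Big)$$
sends $M$ into the rim and fixes $D$ and $B$. It strictly shortens every path of nonconstant height. Hence all shortest paths from $D$ to $B$ lie in the rim, and $U(D,B)\subset E_B$.

By symmetry, $0\in\operatorname{conv}U(D,B)$. If the dome were simple, Lemma 3(b) would give a unit vector $u\in E_B$ with $\langle u,e\rangle\le0$ for all $e\in E_B$. Taking $e=u$ gives a contradiction. ∎

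In particular, the hemisphere is the tallest half-ellipsoid over a given circular base on which the arrival-time barrier is correct.

## VI. Conclusion

Among the domes of Section II, the arrival-time comparison determines the winner at every state exactly on the simple ones. There it also gives the value for any team of defenders no slower than the intruder, in any convex airspace. In three dimensions, a subteam of two attains the value against a ground intruder, and a subteam of three attains it against an aerial one. On the remaining domes, a single turn lets the intruder win from some states that the comparison assigns to the defender. Finding the true barrier on those domes remains open.
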